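# Which Multipliers and How Many Resamples Make the Bootstrap Second Order Accurate in Logistic Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In logistic regression the lattice structure of the responses can destroy the second order properties of the bootstrap, and the known remedy is to add noise to the pivot. We study the perturbation (wild) bootstrap-$t$ confidence limit with no added noise, computed from $B$ resamples at a nominal level $k/(B+1)$ bounded away from 0 and 1. The multipliers $V$ have mean 0, variance 1 and all moments. The target is one linear contrast in a regression of fixed dimension, with nondegenerate information and bounded average moments of all orders. We prove that the coverage error is $o(n^{-1/2})$ for every such sequence of models if and only if $EV^3=1$, the variable $V-1$ is not concentrated on the multiples of a single number, and $B=o(n)$. These conditions are already necessary for uniform accuracy in the logistic model with only an intercept. Sufficiency extends to Poisson and heteroscedastic linear regression, and needs no Cramér condition on the responses or the multipliers. When $EV^3=1$ and a Diophantine form of the second condition holds, the error is $O(B^{1/2}n^{-1+\delta})$ for every $\delta>0$. This applies to Mammen's two-point law, because the golden ratio is badly approximable. Bootstrap-$t$ limits based on Poisson multipliers, the pairs bootstrap or the fitted parametric model are not uniformly second order accurate for any choice of $B$.

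## 1. Introduction

Logistic regression relates independent binary responses $y_1,\dots,y_n$ to design vectors $x_1,\dots,x_n\in\mathbb R^p$ through

$$Ey_i=\mu(x_i'\beta),\tag{1.1}$$

where $\mu(t)=e^t/(1+e^t)$. The maximum likelihood estimator $\hat\beta$ is the root of

$$\sum_{i=1}^n x_i\{y_i-\mu(x_i'b)\}=0.\tag{1.2}$$

It is asymptotically normal (Fahrmeir and Kaufmann (1985)), but one-sided confidence limits based on that fact generally miss their nominal level by an amount of order $n^{-1/2}$. A limit is *second order accurate* if its coverage error is $o(n^{-1/2})$.

Under Cramér's condition, the bootstrap-$t$ has this property (Hall (1992)). For regression with unequal variances the standard version is the wild bootstrap, which multiplies the residuals by independent copies of a variable $V$ (Wu (1986), Liu (1988), Mammen (1993)). The perturbation bootstrap of Das and Lahiri (2019) is closely related. Skewness is reproduced when $EV^3=1$, and the best known choice with this property is Mammen's two-point law. Comparisons between multiplier laws, as in Davidson and Flachaire (2008), Kline and Santos (2012) and Djogbenou, MacKinnon and Nielsen (2019), use Edgeworth expansions. Such expansions need not be valid when the responses or the multipliers are discrete.

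Discreteness is a real obstacle. Singh (1981) showed that the bootstrap distribution of a lattice mean has an error of order $n^{-1/2}$. Lahiri (1993) repaired this by smoothing, and Woodroofe and Jhun (1989) showed that the error improves in an averaged sense. Das and Das (2020) introduced a perturbation bootstrap for logistic regression, called PEBBLE. They gave a negative result for integer designs, and obtained second order correctness after adding Gaussian noise to the pivot. The lattice obstruction for smooth multipliers is also noted by Owen (2025) and in the preprint arXiv:2612.33613. Decrouez and Hall (2013) showed that lattice terms disappear for sums of sample means when the sample sizes satisfy an irrationality condition, which is a restriction on the design.

The negative theorems concern the exact bootstrap distribution, whereas a confidence limit is computed from a finite number $B$ of resamples. For continuous data, Hall (1986) proved that the coverage error is $O(n^{-1})$ uniformly in $B$, at levels that are multiples of $1/(B+1)$. Recent work on small $B$ includes Lam (2022), whose higher order results assume Cramér's condition, and Paul and Kuchibhotla (2026).

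In this paper we determine which multiplier laws and which $B$ make the unsmoothed limit second order accurate for all designs. Under the moment and nondegeneracy conditions of Sections 2 and 3, the answer is

$$EV^3=1,\qquad P(V-1\in\lambda\mathbb Z)<1\ \text{ for all }\lambda>0,\qquad B=o(n).$$

The second condition appears to be new. It allows $V$ itself to be lattice. In particular, Mammen's law satisfies it, and for that law we prove the rate $O(n^{-1+\delta})$ at any fixed $B$. Thus two-point multipliers applied to two-point responses attain, up to the factor $n^\delta$, the rate known for continuous data.

The reason for the condition is as follows. The distribution of the pivot $T$ and that of its bootstrap version $T^*$ may each contain a sawtooth term of size $n^{-1/2}$. When $B=o(n)$, the Monte Carlo error of the critical value averages out the first sawtooth. The second is evaluated at the observed $T$, and it averages out over the data unless the two lattices are locked in phase. The leading term of $T^*-T$ has the form $n^{-1/2}\sum X_i(V_i-1)$, so locking is governed by $V-1$.

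The proofs use stochastic expansions as in Bhattacharya and Ghosh (1978) and conditioning on all but a block of observations as in Bentkus, Götze and van Zwet (1997). For the rate we also use the symmetrization method of Götze (1979), and the idea of Bentkus and Götze (1997) that large values of a characteristic function are separated by gaps. We show that studentization always supplies the curvature that these two tools require.

Section 2 describes the confidence limit, and Section 3 states the results. Section 4 contains the auxiliary lemmas and the proofs. Section 5 concludes.

## 2. Description of the Bootstrap Confidence Limit

From now on $\mu:\mathbb R\to\mathbb R$ is any fixed infinitely differentiable function with $\mu'>0$, and the $y_i$ are any independent real random variables satisfying (1.1). The design is nonrandom and $p$ is fixed. The target is $c'\beta$ for a unit vector $c$. The design, $\beta$, $c$ and the laws of the responses may all depend on $n$.

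Put $\epsilon_i=y_i-\mu(x_i'\beta)$, $\hat\epsilon_i=y_i-\mu(x_i'\hat\beta)$ and

$$L(b)=\frac1n\sum\mu'(x_i'b)x_ix_i',\qquad M=\frac1n\sum E(\epsilon_i^2)x_ix_i',\qquad \hat M=\frac1n\sum\hat\epsilon_i^2x_ix_i'.$$

With $L=L(\beta)$ and $\hat L=L(\hat\beta)$, the pivot is

$$T=\sqrt n\,c'(\hat\beta-\beta)/\hat\sigma,\qquad \hat\sigma^2=c'\hat L^{-1}\hat M\hat L^{-1}c .$$

Throughout, $V$ has a fixed law with $EV=0$, $EV^2=1$ and all moments finite. Let $V_1,\dots,V_n$ be independent copies of $V$, independent of the data. Let $\hat\beta^*$ solve (1.2) with $y_i$ replaced by

$$y_i^*=\mu(x_i'\hat\beta)+\hat\epsilon_iV_i .\tag{2.1}$$

This is the PEBBLE estimator when $V=G^*/EG^*-1$, where $G^*$ is the perturbing variable of Das and Das (2020). Define

$$T^*=\sqrt n\,c'(\hat\beta^*-\hat\beta)/\sigma^*,\qquad \sigma^{*2}=c'L(\hat\beta^*)^{-1}\Big(\frac1n\sum\epsilon_i^{*2}x_ix_i'\Big)L(\hat\beta^*)^{-1}c .$$

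One may take $\epsilon_i^*=\hat\epsilon_iV_i$, as in PEBBLE, or $\epsilon_i^*=y_i^*-\mu(x_i'\hat\beta^*)$, as in the usual wild bootstrap. The results hold for both. We set $T^*=0$ when it is undefined.

Draw $B$ conditionally independent copies of $T^*$, and let $T^*_{(k)}$ be the $k$th smallest. The lower confidence limit is

$$\hat\theta=c'\hat\beta-n^{-1/2}\hat\sigma\,T^*_{(k)},$$

with $\hat\theta=-\infty$ if $T$ is undefined. The integers $B$ and $k$ may depend on $n$. We assume throughout that the nominal level $\alpha=k/(B+1)$ satisfies

$$\alpha_0\le\alpha\le1-\alpha_0\quad\text{for a fixed }\alpha_0>0.\tag{2.2}$$

The coverage error is

$$e_n=P(\hat\theta\le c'\beta)-\alpha ,$$

where the probability is over the data and the multipliers. Upper limits are obtained by changing the sign of $c$, and equal-tailed intervals by combining two limits.

## 3. Main Results

We call a sequence of models *regular* if it satisfies the following two conditions.

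**(C.1)** The smallest eigenvalues of $L$ and $M$ are bounded away from zero for large $n$.

**(C.2)** There is $\rho>0$ such that, for all positive integers $r$ and $j$,

$$\frac1n\sum_{i=1}^n\Big\{\|x_i\|^r+E|\epsilon_i|^r+\sup_{\|b-\beta\|\le\rho}|\mu^{(j)}(x_i'b)|^r\Big\}=O(1).$$

In logistic regression $M=L$, and (C.2) says only that $n^{-1}\sum\|x_i\|^r=O(1)$ for every $r$. Condition (C.2) also holds for Poisson regression with bounded covariates and coefficients, and for linear regression with bounded average moments of the covariates and errors. A bound for every regular sequence is automatically uniform over any class of models with common constants in (C.1) and (C.2).

### 3.1. Characterization of Second Order Accuracy

**Theorem 1.** *Fix the law of $V$ as in Section 2, and fix sequences $B$ and $k$ satisfying (2.2). The following statements are equivalent.*

*(a) $e_n=o(n^{-1/2})$ for every regular sequence of models.*

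*(b) $\sup_{|\beta|\le1}|e_n|=o(n^{-1/2})$ in the logistic model with $p=1$, $c=1$ and $x_i\equiv1$.*

*(c) The following three conditions hold:*

- *(i) $EV^3=1$;*
- *(ii) there is no $\lambda>0$ with $P(V-1\in\lambda\mathbb Z)=1$;*
- *(iii) $B=o(n)$.*

**Remark 3.1.** If $V+1$ is Poisson with mean 1, then (i) holds and (ii) fails, so no choice of $B$ gives (b). The choice $V=4G^*-1$ with $G^*\sim\mathrm{Beta}(1/2,3/2)$, used by Das and Das (2020), satisfies (i) and (ii). For it, (a) holds exactly when $B=o(n)$.

**Remark 3.2.** Theorem 1 concerns coverage probabilities. It does not conflict with the negative result of Das and Das (2020), which concerns the exact bootstrap distribution. Their positive result treats a vector pivot and uses only six design moments. On the other hand, it assumes a nonsingular limiting joint covariance matrix for the scores and their squares. That assumption fails at $\beta=0$, for example, and is not needed here.

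### 3.2. Rate of the Coverage Error

Define

$$\omega(t)=1-E\cos\{t(V-1)\}.$$

Condition (ii) says that $\omega(t)>0$ for all $t\ne0$. Its quantitative form is

$$\inf_{|t|\ge1}t^2\omega(t)>0.\tag{3.1}$$

This resembles the weak Cramér condition of Angst and Poly (2017). However, it involves the real part of a characteristic function rather than its modulus, so lattice laws can satisfy it.

**Theorem 2.** *Suppose that $EV^3=1$ and that (2.2) and (3.1) hold. Then, for every regular sequence of models and every $\delta>0$,*

$$e_n=O\big(\min\{B^{1/2}n^{-1+\delta},\,n^{-1/2}\}\big).$$

*Condition (3.1) holds whenever $V$ has a density. It also holds for Mammen's law, the mean zero law on the points $(1\pm\sqrt5)/2$, which has $EV^2=EV^3=1$.*

**Remark 3.3.** For $B\le n$, two runs of the algorithm on the same data give limits that differ by $O_p\{(nB)^{-1/2}\}$; this follows from (4.5) below. With $B$ of order $n^{1/2}$, the difference is $O_p(n^{-3/4})$ and Theorem 2 gives a coverage error $O(n^{-3/4+\delta})$. The noise required by Das and Das (2020) moves the limit by an amount of larger order than $n^{-5/8}$.

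### 3.3. Pairs Bootstrap and Parametric Bootstrap

A finite $B$ does not rescue the two most familiar schemes. In the model of Theorem 1(b), resampling pairs and sampling from the fitted model both produce independent Bernoulli$(\bar y)$ variables $y_i^*$. Both give

$$T^*=\{n\bar y^*(1-\bar y^*)\}^{1/2}(\operatorname{logit}\bar y^*-\operatorname{logit}\bar y).\tag{3.2}$$

**Theorem 3.** *In the model of Theorem 1(b), let the limit be computed from (3.2). For all sequences $B$ and $k$ satisfying (2.2),*

$$\liminf_{n\to\infty}\ \sqrt n\sup_{|\beta|\le1}|e_n|>0.$$

## 4. Proof of the Results

### 4.1. Notations

We write $P_*$ and $E_*$ for probability and expectation given the data, and $\Phi$ and $\phi$ for the standard normal distribution function and density. The letters $C,C_j,\kappa,\kappa_j$ denote positive constants not depending on $n$, $B$ or $k$. The exponent $\delta>0$ is fixed and arbitrarily small, and $n$ is large.

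A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. An event is negligible if its probability is. We write $Y\prec a_n$ if $\{|Y|>n^\delta a_n\}$ is negligible for every $\delta>0$.

Let $\xi_1,\dots,\xi_n$ be independent. In unconditional statements $\xi_i=(\epsilon_i,V_i,Z_i)$, where the $Z_i$ are auxiliary independent fair signs used only in the proofs. In conditional statements $\xi_i=V_i$.

A *normalized sum* is a vector $W=n^{-1/2}\sum w_i$ of fixed dimension, where $w_i$ is a function of $\xi_i$, $Ew_i=0$, and $n^{-1}\sum E\|w_i\|^r=O(1)$ for every $r$. All moments of $W$ are bounded, by Rosenthal's inequality. Also $\max_iE\|w_i\|^r=O(n^\delta)$ for all $r$ and $\delta$.

We say that $Y$ *has an expansion*, written $Y\sim P_0+n^{-1/2}P_1+\cdots$, if

$$Y-\sum_{j\le l}n^{-j/2}P_j\prec n^{-(l+1)/2}\quad\text{for every }l,$$

where each $P_j$ is a polynomial in a normalized sum, with degree and coefficients bounded in $n$. In Fourier arguments such a variable is reset to 0 where it is undefined or exceeds $n$ in absolute value. This affects only a negligible event.

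For real functions $\ell_i$ of $\xi_i$, let $\ell_i'$ be an independent copy of $\ell_i$ and put

$$d_i(\ell)^2=1-|Ee^{\mathrm i\ell_i}|^2=E\{1-\cos(\ell_i-\ell_i')\},\qquad d(\ell)^2=\frac1n\sum d_i(\ell)^2 .$$

Since $2(1-\cos t)=|e^{\mathrm it}-1|^2$, we have

$$|Ee^{\mathrm i\ell_i}|\le e^{-d_i(\ell)^2/2},\qquad d_i(\ell\pm\tilde\ell)\le d_i(\ell)+d_i(\tilde\ell),\qquad d_i(\ell)^2\le\operatorname{Var}\ell_i .\tag{4.1}$$

The triangle inequality also holds for $d$.

We use Esseen's inequality in the following form (Petrov (1975), Chapter V). Let $F_1$ be bounded and nondecreasing. Let $F_2$ be differentiable and of bounded variation, with the same limits at $\pm\infty$. If $\varphi_1$ and $\varphi_2$ are their Fourier–Stieltjes transforms, then for every $t_0>0$

$$\sup|F_1-F_2|\le C\int_{|t|\le t_0}|\varphi_1(t)-\varphi_2(t)|\frac{dt}{|t|}+\frac{C\sup|F_2'|}{t_0}.\tag{4.2}$$

Fix an even probability density $K$ with finite first moment, whose Fourier transform vanishes outside $[-1,1]$. Put $K_t(x)=tK(tx)$.

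Finally, let

$$\sigma^2=c'L^{-1}ML^{-1}c,\qquad a=L^{-1}c/\sigma,\qquad X_i=a'x_i\epsilon_i,\qquad\gamma=n^{-1}\sum EX_i^3 .$$

Then $n^{-1}\sum EX_i^2=1$. We need the normalized sums

$$\begin{aligned}
S&=n^{-1/2}\sum x_i\epsilon_i, & A&=a'S, & D&=n^{-1/2}\sum(X_i^2-EX_i^2),\\
S^*&=n^{-1/2}\sum x_i\epsilon_iV_i, & A^*&=a'S^*, & D^*&=n^{-1/2}\sum X_i^2(V_i^2-1),\\
N&=n^{-1/2}\sum\mu'(x_i'\beta)(a'x_i)x_iV_i, & Z&=n^{-1/2}\sum Z_i .
\end{aligned}$$

Hats on $a$, $\gamma$ and similar quantities denote plug-in estimates.

### 4.2. Auxiliary Lemmas

Whenever a lemma refers to the regression model, the sequence of models is assumed regular.

**Lemma 1.** *(a) There are a bounded symmetric matrix $Q$ and a linear function $S_1$ of $(S,D)$, with bounded coefficients, such that*

$$T\sim A+n^{-1/2}\big(S'QS-\tfrac12AD\big)+\cdots,$$

$$T^*\sim A^*+n^{-1/2}\big(S^{*\prime}QS^*+S_1'S^*-\tfrac12A^*D^*-N'L^{-1}S\big)+\cdots.$$

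*Here $S_1$ is the leading term of $\sqrt n(\hat a-a)$. The matrix $Q$ is a smooth function of $c$, $L$, $M$ and $\dot L=n^{-1}\sum\mu''(x_i'\beta)x_i^{\otimes3}$, and it vanishes if $\dot L=0$.*

*(b) There are events $\Omega_n$, depending only on the data and having negligible complements, on which $\|\hat\beta-\beta\|\le n^{-1/3}$ and the following holds. Along any sequence of data sets in $\Omega_n$, the conditional models (2.1), with parameter $\hat\beta$ and errors $\hat\epsilon_iV_i$, are regular. The first expansion in (a), formed in these models, holds for $T^*$ under $P_*$.*

*Proof.* Consider the map $b\mapsto n^{-1}\sum x_i\{\mu(x_i'(\beta+b))-\mu(x_i'\beta)\}$. Its derivative at 0 is $L$, and its derivatives of each order are bounded on $\|b\|\le\rho$. It therefore has an inverse $\Gamma$ on a ball of fixed radius about 0, with bounded derivatives of each order. Roots of (1.2) are unique because $\mu'>0$. Hence, outside a negligible event,

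$$\hat\beta-\beta=\Gamma(n^{-1/2}S),\qquad \hat\beta^*-\beta=\Gamma\Big(n^{-1/2}S+n^{-1}\sum x_i\hat\epsilon_iV_i\Big).$$

Taylor's theorem gives an expansion of $\sqrt n(\hat\beta-\beta)$.

Every other ingredient of $T$ and $T^*$ is an average of functions of $\xi_i$, $\hat\beta$ and $\hat\beta^*$. Expand such an average in the estimators about $\beta$. Each Taylor coefficient is a bounded constant plus $n^{-1/2}$ times a normalized sum, and (C.2) controls the remainder. This gives expansions first for $\sqrt n(\hat\beta^*-\beta)$ and then for all the averages. By (C.1), the inverses and square roots needed to form $T$ and $T^*$ have expansions too.

To identify the first terms, put $u=L^{-1}S$. We have $\hat M-n^{-1}\sum\epsilon_i^2x_ix_i'\prec n^{-1}$, because the term linear in $\hat\beta-\beta$ has a centered coefficient. Therefore

$$\sqrt n\,c'(\hat\beta-\beta)/\sigma\sim A-\tfrac12n^{-1/2}\dot L[a,u,u]+\cdots,$$

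$$\hat\sigma^2/\sigma^2\sim1+n^{-1/2}\{D-2\dot L[a,u,L^{-1}Ma]\}+\cdots.$$

This is the first formula, with $S'QS=A\,\dot L[a,u,L^{-1}Ma]-\frac12\dot L[a,u,u]$. The displayed terms are the same whether errors or residuals are used in $\hat M$.

The same calculation at $\hat\beta$ gives the first two terms of $T^*$. Its linear term is $\hat a'n^{-1/2}\sum x_i\hat\epsilon_iV_i$. Expanding $\hat a$ and $\hat\epsilon_i$ turns this into

$$A^*+n^{-1/2}(S_1'S^*-N'L^{-1}S)+\cdots.$$

In the quadratic term, estimates may be replaced by their leading terms. This proves (a).

For (b), let $\Omega_n$ be the event on which $\|\hat\beta-\beta\|\le n^{-1/3}$, $\|\hat M-M\|\le n^{-1/3}$, and $n^{-1}\sum(|\epsilon_i|^r-E|\epsilon_i|^r)\le1$ for all integers $r\le r_n$. Each single requirement fails on a negligible event. So the complement of $\Omega_n$ is negligible if $r_n\to\infty$ slowly enough. On $\Omega_n$ the conditional models satisfy (C.1), and (C.2) with $\rho/2$. Now apply the argument for (a) to them. ∎

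A bound valid along every sequence of data sets in $\Omega_n$ holds uniformly on $\Omega_n$. We use this without further comment.

**Lemma 2.** *Let $Y_1$ and $Y_2$ have expansions. Then $E\exp\{\mathrm i(\sum\ell_i+\tau Y_1+sY_2)\}$ is negligible, uniformly over all $\ell,\tau,s$ with*

$$d(\ell)\ge n^{\delta-1/2}\max(1,|\tau|,|s|).$$

*Proof.* Put $\Lambda=\max(1,|\tau|,|s|)$. Since $d\le1$, we have $\Lambda\le n^{1/2-\delta}$. Fix $r$. With an error $O(n^{-r})$, replace $\tau Y_1+sY_2$ by $\Lambda P(W)$, where $W=n^{-1/2}\sum w_i$ is a normalized sum and the polynomial $P$ has bounded degree and coefficients.

Let $I$ consist of the $m=\lceil n^{1-\delta}/\Lambda\rceil$ indices with the largest $d_i(\ell)$. Write $W=W_0+W_I$, where $W_I=n^{-1/2}\sum_{i\in I}w_i$, and

$$\Lambda P(W)=\Lambda P(W_0)+\Lambda\nabla P(W_0)'W_I+\Xi .$$

Then $|\Xi|\le C\Lambda\|W_I\|^2(1+\|W_0\|+\|W_I\|)^C$. Since $\Lambda m/n\le2n^{-\delta}$, Rosenthal's inequality gives $E|\Xi|^l=O(n^{-l\delta/2})$ for every $l$. With a further error $O(n^{-r})$, we may therefore replace $e^{\mathrm i\Xi}$ by a Taylor polynomial of fixed degree. We may also restrict to the event $\|W_0\|+\|\nabla P(W_0)\|\le n^{\delta/4}$.

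Condition on $\xi_i$, $i\notin I$, and put $\tilde\ell_i=\ell_i+\Lambda n^{-1/2}\nabla P(W_0)'w_i$. By (4.1),

$$\Big\{\sum_{i\in I}d_i(\tilde\ell)^2\Big\}^{1/2}\ge\sqrt m\,\{d(\ell)-C\Lambda n^{\delta/2-1/2}\}\ge\tfrac12\sqrt m\,d(\ell)\ge\tfrac12n^{\delta/2}.$$

Expand the Taylor polynomial into monomials in the $w_i$, $i\in I$. The conditional expectation becomes a sum of $n^{O(1)}$ terms. Each is bounded by $n^{O(1)}$ times the product of all but a bounded number of the factors $|Ee^{\mathrm i\tilde\ell_i}|$, $i\in I$. Such a product is at most $C\exp(-n^\delta/8)$. ∎

**Lemma 3.** *Let $Y\sim A+n^{-1/2}P_1(W)+\cdots$, where $A$ is a coordinate of $W$. Let $W^\circ$ be centered Gaussian with the covariance of $W$, with corresponding coordinate $A^\circ$. Put*

$$q_Y(x)=\tfrac16\gamma(1-x^2)-E\{P_1(W^\circ)\mid A^\circ=x\},\qquad\Psi_Y=\Phi+n^{-1/2}q_Y\phi,$$

*and let $\psi_Y$ be the Fourier–Stieltjes transform of $\Psi_Y$. Fix $\kappa_0>0$ with $\kappa_0n^{-1}\sum E|X_i|^3\le3/8$. Then, for every $\delta>0$,*

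$$\int_{|t|\le\kappa_0\sqrt n}|Ee^{\mathrm itY}-\psi_Y(t)|\frac{dt}{|t|}=O(n^{\delta-1}),\qquad\sup_x|P(Y<x)-\Phi(x)|=O(n^{-1/2}).\tag{4.3}$$

*If also $\liminf_n\inf_{\kappa_0\le|\tau|\le\Lambda}d(\tau X)>0$ for every fixed $\Lambda$, then*

$$\sup_x|P(Y<x)-\Psi_Y(x)|=o(n^{-1/2}).$$

*Proof.* From $1-\cos t\ge t^2/2-|t|^3/6$ we get $d(\tau X)^2\ge\tau^2/2$ for $|\tau|\le\kappa_0$. Apply Lemma 2 with $\tau=t/\sqrt n$, $\ell_i=\tau X_i$ and $Y_1=\sqrt n(Y-A)$. It shows that the range $2n^\delta\le|t|\le\kappa_0\sqrt n$ contributes negligibly.

For $|t|\le2n^\delta$, use $E|Y-A-n^{-1/2}P_1|=O(n^{\delta-1})$ and the cumulant expansion to obtain

$$Ee^{\mathrm itY}=Ee^{\mathrm itA}+\mathrm itn^{-1/2}E\{P_1(W)e^{\mathrm itA}\}+O(|t|n^{\delta-1}),$$

$$Ee^{\mathrm itA}=e^{-t^2/2}\{1+\gamma(\mathrm it)^3/(6\sqrt n)\}+O\{(t^4+t^6)/n\}.$$

Replace the summands of $W$ one at a time by Gaussian vectors with the same covariances. A third order Taylor expansion shows that this changes $E\{P_1(W)e^{\mathrm itA}\}$ by $O\{(1+|t|^3)n^{-1/2}\}$. The main terms now add up to $\psi_Y(t)$, so the integral is $O(n^{7\delta-1})$. Since $\delta$ is arbitrary, the first bound follows.

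The second bound follows from (4.2) with $t_0=\kappa_0\sqrt n$. For the last assertion take $t_0=\Lambda\sqrt n$, apply Lemma 2 on the extra range, and let $\Lambda\to\infty$ after $n\to\infty$. ∎

For $T$, Lemmas 1 and 3 give

$$q_T(x)=\tfrac16\gamma(2x^2+1)-\operatorname{tr}(QM)-a'MQMa\,(x^2-1).$$

Let $q_V$ be this polynomial with $\gamma$ replaced by $\gamma EV^3$. The polynomial that Lemma 3 assigns to $T^*$ under $P_*$ is the plug-in estimate $\hat q$ of $q_V$. Put

$$F^*(x)=P_*(T^*<x),\qquad\hat\Psi=\Phi+n^{-1/2}\hat q\phi,\qquad R=T+n^{-1/2}\hat q(T),\qquad\Delta=F^*(T)-\Phi(R).$$

As in Lemma 1, the coefficients of $\hat q$ have expansions. Hence $R\sim A+n^{-1/2}\{S'QS-\frac12AD+q_V(A)\}+\cdots$, and

$$q_R(x)=q_T(x)-q_V(x)=\tfrac16\gamma(1-EV^3)(2x^2+1).\tag{4.4}$$

We choose $\kappa_0$ so that Lemma 3 applies both unconditionally and, on $\Omega_n$, conditionally. Then, uniformly on $\Omega_n$,

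$$\sup|F^*-\Phi|=O(n^{-1/2}),\qquad\Phi(R)-\hat\Psi(T)=O(n^{-1}),\qquad\Delta=O(n^{-1/2}).\tag{4.5}$$

The middle bound is Taylor's theorem, using $|T|\le Cn^{1/6}$ on $\Omega_n$.

**Lemma 4.** *Let $W$ be a normalized sum with covariance $\Sigma$, and let $H$ be a bounded symmetric matrix. Suppose that the fourth largest singular value of $\Sigma^{1/2}H\Sigma^{1/2}$ is bounded away from zero. Let $Y_1\sim\frac12W'HW+\cdots$, and let $Y_2$ have an expansion. Then, uniformly over all $\ell$, $|s|\le1$ and $1\le|\tau|\le n^{1/2-\delta}$,*

$$\Big|E\exp\Big\{\mathrm i\Big(\sum\ell_i+\tau Y_1+sY_2\Big)\Big\}\Big|\le Cn^\delta\tau^{-2}.$$

*Proof.* Enlarge $W$ and pad $H$ with zeros, which leaves the nonzero singular values unchanged. With an error $O(n^{-1})$, we may then replace $\tau Y_1+sY_2$ by $\frac12\tau W'HW+P(W)$, where $P$ has bounded degree and coefficients.

Multiply $e^{\mathrm iP(w)}$ by a smooth cutoff at radius $n^{\delta'}$, which causes a negligible error. For small $\delta'$, the derivatives of the product up to order $\dim W+1$ have $L^1$ norms $O(n^\delta)$. Its Fourier transform therefore has $L^1$ norm $O(n^\delta)$. After Fourier inversion, each factor $e^{\mathrm iv'W}$ can be absorbed into $\ell$. So it suffices to prove that

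$$\chi_0=E\exp\Big\{\mathrm i\Big(\sum\ell_i+\tfrac12\tau W'HW\Big)\Big\}$$

is $O(\tau^{-2})$, uniformly in $\ell$.

Split the indices into two sets so that $W=W_1+W_2$ with $\Sigma_j=\operatorname{Var}W_j=\Sigma/2+o(1)$. A random split and Chebyshev's inequality show that this is possible. Let $\varphi_j$ be the characteristic function of $W_j$. Use (4.1) and the bound $1-\cos t\ge t^2/4$ for $|t|\le1$, discarding the negligible contribution of symmetrized summands of norm above $n^{\delta/2}$. This gives

$$|\varphi_j(v)|^2\le2\exp(-v'\Sigma_jv/2)\qquad\text{for }\|v\|\le n^{(1-\delta)/2}.$$

Let $\tilde W_2$ be the difference of two independent copies of $W_2$, and let $\mathcal N$ be an independent standard normal vector. Apply the Cauchy–Schwarz inequality to the expectation over the first set of variables, and expand the square. Up to negligible additive terms,

$$\begin{aligned}
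|\chi_0|^2&\le E|\varphi_1(\tau H\tilde W_2)|\le2E\exp\big(-\tau^2\|\Sigma_1^{1/2}H\tilde W_2\|^2/4\big)\\
&=2E\big|\varphi_2(\tau H\Sigma_1^{1/2}\mathcal N/\sqrt2)\big|^2\le4E\exp\big(-\tau^2\|\Sigma_2^{1/2}H\Sigma_1^{1/2}\mathcal N\|^2/4\big).
\end{aligned}$$

The last expectation equals $\prod_j(1+\tau^2s_j^2/2)^{-1/2}$, where the $s_j$ are the singular values of $\Sigma_2^{1/2}H\Sigma_1^{1/2}=\frac12\Sigma^{1/2}H\Sigma^{1/2}+o(1)$. It is therefore $O(\tau^{-4})$. ∎

**Lemma 5.** *Write $d(\tau,s)$ for $d(\ell)$ when $\ell_i=X_i\{\tau(V_i-1)+s\}$. There is $\kappa>0$ such that*

$$d(\tau,0)^2\ge\kappa\inf\{\omega(t):\kappa|\tau|\le t\le|\tau|/\kappa\}.$$

*Moreover, $d(\tau,s)\ge d(\tau,0)-|s|$ and $d(\tau-\tau',0)\le d(\tau,s)+d(\tau',s)$.*

*Proof.* The last two claims follow from (4.1). For the first, let $\tilde X_i$ be the difference of two independent copies of $X_i$. When $s=0$,

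$$d_i(\ell)^2=\operatorname{Var}(e^{\mathrm i\ell_i})\ge E\operatorname{Var}(e^{\mathrm i\ell_i}\mid V_i)=E\,\omega(\tau\tilde X_i).$$

The $\tilde X_i$ have average second moment 2 and bounded average fourth moment. By the Paley–Zygmund and Markov inequalities, $n^{-1}\sum P(\kappa\le|\tilde X_i|\le1/\kappa)\ge\kappa$ for some $\kappa>0$. ∎

We next describe the Monte Carlo step. Let $U\sim\mathrm{Beta}(k,B+1-k)$ be independent of everything else, with density $f$. Put $h(u)=P(U>u)$ and $\zeta=\Phi^{-1}(U)$. Given the data, $T^*_{(k)}$ is distributed as the $U$-quantile of $T^*$, and

$$P_*(x\le T^*_{(k)})=h(F^*(x)),\qquad EU=\alpha .\tag{4.6}$$

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$g(x)=f(\Phi(x))\,\vartheta(x/\log n),\qquad G(x)=\sqrt B\exp\big[-B\{\Phi(x)-\alpha\}^2/4\big].$$

The function $G$ has total variation at most $2\sqrt B$. By (2.2), it is bounded by a constant outside a fixed interval, and its integral over that interval is bounded. We write $\hat g(v)=\int e^{-\mathrm ivx}g(x)\,dx$.

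**Lemma 6.** *We have $f\circ\Phi\le CG$ and $\int_0^1|f'|\le C\sqrt B$. For every $j\ge0$,*

$$|g^{(j)}|\le C_jB^{j/2}G,\qquad|\hat g(v)|\le C_j(\log n)(1+|v|/\sqrt B)^{-j}.$$

*In particular, the laws of $\zeta$ are tight.*

*Proof.* It suffices to prove, for $0\le u\le1$,

$$|f^{(j)}(u)|\le C_jB^{(j+1)/2}\exp\{-B(u-\alpha)^2/4\}.\tag{4.7}$$

The assertions then follow by the chain rule and integration by parts.

For bounded $B$, (4.7) is trivial. For large $B$, put $u_0=(k-1)/(B-1)=\alpha+O(1/B)$. For complex $z$,

$$|f(z)|=f(u_0)e^{(B-1)\psi(z)},\qquad\psi(z)=u_0\log\frac{|z|}{u_0}+(1-u_0)\log\frac{|1-z|}{1-u_0}.$$

Stirling's formula gives $f(u_0)\le C\sqrt B$, and Pinsker's inequality gives $\psi(u)\le-2(u-u_0)^2$. Consequently

$$\psi(z)\le-(u-u_0)^2+C/B\qquad\text{for }|z-u|\le B^{-1/2}.$$

This follows from Taylor's theorem when $|u-u_0|\le\alpha_0/4$, and from the uniform continuity of $e^\psi$ otherwise. Cauchy's estimate on this disc gives (4.7). ∎

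**Lemma 7.** *(a) For any $B$, $e_n=O(n^{-1/2})$.*

*(b) Let $B\le n$. Then $\sup_yEG(R+y)=O(1)$. If $\Pi\in[0,1]$ is a function of the data with $|\Pi-\Phi(R)|\le C_1n^{-1/2}$ on $\Omega_n$, then*

$$Eh(\Pi)=\alpha+n^{-1/2}E\{q_R(\zeta)\phi(\zeta)\}-E\big[g(R)\{\Pi-\Phi(R)\}\big]+O(\sqrt B/n+n^{\delta-1}).$$

*The remainder bound depends on $\Pi$ only through $C_1$.*

*Proof.* By (4.3) and (4.5), $P(F^*(T)<u)=u+O(n^{-1/2})$ uniformly in $u\in[0,1]$. With (4.6) this proves (a). Also by (4.3),

$$EG(R+y)\le\int G(x+y)\phi(x)\,dx+C\sqrt{B/n}\le C.$$

Put $\eta=C_1n^{-1/2}$. On $\Omega_n$,

$$\big|h(\Pi)-h(\Phi(R))+f(\Phi(R))\{\Pi-\Phi(R)\}\big|\le\eta\int_0^1|f'(u)|\,\mathbf 1\{|u-\Phi(R)|\le\eta\}\,du .$$

By (4.3) and Lemma 6, the right side has expectation $O(\sqrt B/n)$. Replacing $f\circ\Phi$ by $g$ costs the same amount, since $P(|R|>\log n)=O(n^{-1/2})$.

It remains to evaluate $Eh(\Phi(R))=\int P(R<x)w(x)\,dx$, where $w=(f\circ\Phi)\phi$ is the density of $\zeta$. Put $\mathcal D(x)=P(R<x)-\Psi_R(x)$ and $t_0=\kappa_0\sqrt n$. Fourier inversion and (4.3) give $\sup|\mathcal D*K_{t_0}|=O(n^{\delta-1})$. Also $\sup|\mathcal D|=O(n^{-1/2})$, and

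$$\|w-w*K_{t_0}\|_1\le C\|w'\|_1/t_0\le C\sqrt{B/n}.$$

Hence $\int\mathcal Dw=O(n^{\delta-1}+\sqrt B/n)$. Finally, $\int\Psi_Rw=\alpha+n^{-1/2}E\{q_R(\zeta)\phi(\zeta)\}$. ∎

Only the sign of $T^*-T$ matters for coverage, so we may multiply it by a positive factor. Define

$$\Theta=(T^*-T)e^{Z/\sqrt n},\qquad\chi(\tau,s)=E\exp\{\mathrm i\sqrt n(\tau\Theta+sR)\}.$$

The factor will supply the rank needed for Lemma 4. By Lemma 1,

$$\sqrt n(\tau\Theta+sR)=\sum X_i\{\tau(V_i-1)+s\}+\tau Y_1+sY_2,\tag{4.8}$$

where $Y_1$ and $Y_2$ have expansions. The leading term of $Y_1$ is

$$(A^*-A)Z-\tfrac12A^*D^*-N'L^{-1}S+\text{a quadratic form in }(S,D,S^*).\tag{4.9}$$

**Lemma 8.** *Let $B\le n$ and $1\le\Lambda\le n$, and put $\kappa_1=\kappa_0/3$. Let $g_1$ be $g$, or $g*K_{t_0}$ for some $t_0>0$. Then*

$$|E\{g_1(R)\Delta\}|\le C\Big\{n^{\delta-1}+\frac1{\Lambda\sqrt n}+\int|\hat g_1(v)|\int_{\kappa_1\le|\tau|\le\Lambda}|\chi(\tau,v/\sqrt n)|\frac{d\tau}{|\tau|}\,dv\Big\},$$

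*where $C$ does not depend on $\Lambda$ or $t_0$.*

*Proof.* We have $0\le g_1\le C\sqrt B$, and $Eg_1(R)\le C$ by Lemmas 6 and 7. Apply (4.2), with cutoff $\Lambda\sqrt n$, to

$$F_1(x)=E\big[g_1(R)\mathbf 1_{\Omega_n}\mathbf 1\{\Theta<x\}\big],\qquad F_2(x)=E\big[g_1(R)\mathbf 1_{\Omega_n}\hat\Psi(T+xe^{-Z/\sqrt n})\big].$$

The function $F_1$ is nondecreasing. Since $|Z|\le\sqrt n$, we have $|F_2'|\le C$. By (4.5),

$$F_1(0)-F_2(0)=E\{g_1(R)\Delta\}+O(n^{-1}).$$

Let $\hat\psi$ be the transform of $\hat\Psi$, and put $t'=te^{Z/\sqrt n}$, so that $1/3\le t'/t\le3$. The difference of the transforms of $F_1$ and $F_2$ is

$$E\big[g_1(R)\mathbf 1_{\Omega_n}e^{-\mathrm it'T}\{E_*e^{\mathrm it'T^*}-\hat\psi(t')\}\big],$$

where $t'$ is held fixed inside $E_*$. By the conditional form of (4.3), the range $|t|\le\kappa_1\sqrt n$ contributes $O(n^{\delta-1})$.

In the remaining range $\hat\psi(t')$ is negligible, and $\mathbf 1_{\Omega_n}$ may be dropped. With $t=\tau\sqrt n$, what is left is

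$$E\{g_1(R)e^{\mathrm it\Theta}\}=\frac1{2\pi}\int\hat g_1(v)\chi(\tau,v/\sqrt n)\,dv .\qquad∎$$

### 4.3. Proof of Main Results

We prove the positive results first and the negative results last. When $EV^3=1$ and $B\le n$, formulas (4.4) and (4.6) and Lemma 7 give

$$e_n=-E\{g(R)\Delta\}+O(\sqrt B/n+n^{\delta-1}).\tag{4.10}$$

**Proof of Theorem 1, (c) ⇒ (a) ⇒ (b).** Fix $\Lambda\ge1$. By (ii), the continuous function $\omega$ is positive away from 0. Lemma 5 therefore provides $\eta\in(0,1)$ such that

$$d(\tau,s)\ge\eta\qquad\text{for }\kappa_1\le|\tau|\le\Lambda,\ |s|\le\eta .$$

By (4.8) and Lemma 2, $\chi$ is negligible on this set.

Take $g_1=g*K_{\eta\sqrt n}$. Its transform vanishes for $|v|>\eta\sqrt n$, so the double integral in Lemma 8 is negligible. By Lemmas 6 and 7,

$$E|g(R)-g_1(R)|\le C\sqrt B/(\eta\sqrt n),$$

which tends to 0 by (iii). Since $\Delta=O(n^{-1/2})$ on $\Omega_n$, (4.10) and Lemma 8 give $\limsup\sqrt n|e_n|\le C/\Lambda$. Letting $\Lambda\to\infty$ proves (a).

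Statement (b) follows by applying (a) to arbitrary sequences $\beta\in[-1,1]$. ∎

**Proof of Theorem 2.** By Lemma 7(a), and since $\delta$ is arbitrary, it suffices to prove $e_n=O(\sqrt B\,n^{8\delta-1})$ for small $\delta$ and $B\le n^{1-8\delta}$.

We use (4.10) and Lemma 8 with $g_1=g$. By Lemma 6, $\int|\hat g|\le C\sqrt B\log n$, and the range $|v|>n^\delta\sqrt B$ contributes negligibly. So only $|s|\le n^\delta\sqrt{B/n}$ needs attention.

*Step 1: moderate frequencies.* If $\omega(t)=0$, then $\omega$ vanishes at all multiples of $t$. Hence (3.1) implies $\omega(t)>0$ for $t\ne0$. Also $\omega(t)/t^2\to1$ as $t\to0$. Thus $\omega(t)\ge\kappa\min(t^2,t^{-2})$, and Lemma 5 gives

$$d(\tau,0)\ge\kappa_2\min(|\tau|,|\tau|^{-1}).\tag{4.11}$$

Put $\Lambda_0=n^{-2\delta}\min\{n^{1/4},(n/B)^{1/2}\}$. For $\kappa_1\le|\tau|\le\Lambda_0$, (4.11) and Lemma 5 give $d(\tau,s)\ge n^{\delta-1/2}\max(1,|\tau|)$. So $\chi(\tau,s)$ is negligible there, by Lemma 2.

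If $B\ge\sqrt n$, take $\Lambda=\Lambda_0$. Then $(\Lambda\sqrt n)^{-1}=\sqrt B\,n^{2\delta-1}$, and the required bound follows. From now on let $B<\sqrt n$, so that $\Lambda_0=n^{1/4-2\delta}$, and take $\Lambda=n^{1/2-3\delta}$.

*Step 2: the quadratic form has rank at least four.* Write (4.9) as $\frac12W'HW$ with $W=(Z,D^*,N,S,D,S^*)$. Consider the normalized sums

$$h_1=Z,\qquad h_2=n^{-1/2}\sum E(X_i^2)V_i,\qquad h_3=A^*,\qquad h_4=a'LM^{-1}S,$$

and put $v_j=\operatorname{Cov}(W,h_j)$. Each $v_j$ equals $\Sigma^{1/2}u_j$ for some $u_j$ with $\|u_j\|^2\le\operatorname{Var}h_j=O(1)$.

The $S$, $D$ and $S^*$ coordinates of $v_1$ and $v_2$ vanish. Hence $v_j'Hv_l=0$ for $j,l\in\{1,2\}$. Using $EV^3=1$, we also find

$$\begin{pmatrix}v_1'Hv_3&v_1'Hv_4\\ v_2'Hv_3&v_2'Hv_4\end{pmatrix}=\begin{pmatrix}1&-a'La\\ -m_1/2&-m_2\end{pmatrix},$$

where

$$m_1=\frac1n\sum(EX_i^2)^2\ge1,\qquad m_2=\frac1n\sum\mu'(x_i'\beta)(a'x_i)^2EX_i^2\ge0 .$$

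The $4\times4$ matrix $(v_j'Hv_l)$ therefore has determinant

$$(m_2+m_1a'La/2)^2\ge(a'La)^2/4,$$

which is bounded away from zero. This matrix is $(u_j'\Sigma^{1/2}H\Sigma^{1/2}u_l)$, and all its factors are bounded. So the fourth singular value of $\Sigma^{1/2}H\Sigma^{1/2}$ is bounded away from zero. Lemma 4 now gives

$$|\chi(\tau,s)|\le Cn^\delta\tau^{-2}\qquad\text{for }1\le|\tau|\le2\Lambda .\tag{4.12}$$

*Step 3: high frequencies.* Fix $s$ and $\tau_0\in[\Lambda_0,\Lambda]$, and put $\eta=2\tau_0n^{\delta-1/2}$. By Lemma 2, $\chi(\tau,s)$ is negligible on $\tau_0\le|\tau|\le2\tau_0$, except on the subset $\mathcal R$ where $d(\tau,s)<\eta$.

If $\tau,\tau'\in\mathcal R$, then $d(\tau-\tau',0)<2\eta$ by Lemma 5. By (4.11), either $|\tau-\tau'|<2\eta/\kappa_2$ or $|\tau-\tau'|>\kappa_2/(2\eta)$. The Lebesgue measure of $\mathcal R$ is therefore at most $C\eta(1+\tau_0\eta)$. With (4.12),

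$$\int_{\mathcal R}|\chi(\tau,s)|\frac{d\tau}{|\tau|}\le Cn^\delta\tau_0^{-3}\eta(1+\tau_0\eta)\le Cn^{3\delta}\big(n^{-1/2}\tau_0^{-2}+n^{-1}\big)\le Cn^{7\delta-1}.$$

Sum over $O(\log n)$ dyadic values of $\tau_0$ and integrate against $|\hat g|$. The double integral in Lemma 8 is then $O(\sqrt B\,n^{8\delta-1})$. Since $(\Lambda\sqrt n)^{-1}=n^{3\delta-1}$, the rate is proved.

*Step 4: the examples.* If $V$ has a density, then $\omega$ is positive away from 0 and tends to 1 at infinity, so (3.1) holds.

For Mammen's law, $V-1$ takes the values $-\varphi$ and $\varphi-1$, where $\varphi=(1+\sqrt5)/2$. Let $\langle\cdot\rangle$ denote the distance to the nearest integer, and put $u=t/(2\pi)$. Since $\langle u\rangle\le\langle u\varphi\rangle+\langle u(\varphi-1)\rangle$,

$$\omega(t)\ge\kappa\{\langle u\rangle+\langle u\varphi\rangle\}^2 .$$

Let $m$ be an integer nearest to $u$. If $m=0$ and $|t|\ge1$, then $\langle u\rangle\ge1/(2\pi)$. If $m\ne0$, Liouville's inequality for quadratic irrationals gives

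$$\varphi\langle u\rangle+\langle u\varphi\rangle\ge\langle m\varphi\rangle\ge\kappa/|m|.$$

In both cases (3.1) follows. ∎

**Proof of Theorem 1, (b) ⇒ (c).** Fix $\beta_0\in(-1,1)$ and put $p_0=\mu(\beta_0)$. Unless indicated otherwise, all quantities are computed at $\beta_0$. Then $\sigma=\{p_0(1-p_0)\}^{-1/2}$ and $X_i=\sigma(y_i-p_0)$. Define

$$Y=n(\hat\theta-\beta_0)/\sigma=\sqrt n\,(T-T^*_{(k)})\,\hat\sigma/\sigma .$$

*Step 1: an accurate limit is locally uniformly distributed.* Let $P_u$ denote probability under $\beta=\beta_0+u\sigma/n$. The coverage probability at this parameter is $P_u(Y\le u)$. The likelihood ratio $dP_u/dP_0$ equals $1+uA/\sqrt n$, up to a term of $L^1$ norm $O(n^{-1})$. Hence (b) gives, for each fixed $u$,

$$P_0(Y\le u)+un^{-1/2}E_0[A;Y\le u]=\alpha+o(n^{-1/2}).$$

In particular $P_0(Y\le u)-P_0(Y\le0)\to0$, and so $E_0[A;Y\le u]-E_0[A;Y\le0]\to0$. With the bounded sequence $\varrho_n=-E_0[A;Y\le0]$, we get

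$$\sqrt n\{P_0(Y\le u)-P_0(Y\le0)\}=\varrho_nu+o(1).\tag{4.13}$$

By monotonicity, (4.13) is uniform for bounded $u$. Integration by parts then gives

$$\sqrt n\,E_0\,m_n(Y)\to0\tag{4.14}$$

whenever the functions $m_n$ are uniformly Lipschitz, vanish outside a fixed interval, and satisfy $\int m_n=0$.

*Step 2: necessity of (iii).* Take $p_0$ irrational, and let $\varphi_V$ be the characteristic function of $V$. In the conditional model the summands are $\hat\sigma(y_i-\bar y)V_i$. On $\Omega_n$, the quantity $d(\tau X)^2$ for this model converges, locally uniformly in $\tau$, to

$$p_0\{1-|\varphi_V(\tau\sigma(1-p_0))|^2\}+(1-p_0)\{1-|\varphi_V(\tau\sigma p_0)|^2\}.$$

This is positive for $\tau\ne0$, because $\{t:|\varphi_V(t)|=1\}$ is a discrete subgroup of $\mathbb R$ and $p_0/(1-p_0)$ is irrational. By Lemma 3,

$$\sup|F^*-\hat\Psi|=o(n^{-1/2})\quad\text{uniformly on }\Omega_n .\tag{4.15}$$

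Suppose that (iii) fails. Pass to a subsequence along which $n/B$ has a finite limit and $\Phi^{-1}(\alpha)\to z$. Then $\Upsilon=\sqrt n\{\zeta-\Phi^{-1}(\alpha)\}$ converges in law to $N(0,v)$ for some $0\le v<\infty$.

Realize $T^*_{(k)}$ as the $U$-quantile of $T^*$, and first let $\Upsilon$ range over a bounded set. By (4.15), on $\Omega_n$,

$$T^*_{(k)}=\zeta-n^{-1/2}q_V(z)+o(n^{-1/2}).$$

Also $T=A+b_0n^{-1/2}A^2+O(|A|^3/n)$ on $\Omega_n$, for a constant $b_0$. Hence there are constants $b_n$ such that

$$Y=\sigma\sum y_i-b_n-\Upsilon+o(1)$$

whenever either side is bounded. In that range $A\to z$. By the de Moivre–Laplace theorem, each relevant value of $\sum y_i$ has probability $\{\sigma\phi(z)+o(1)\}/\sqrt n$.

Take

$$m_n(y)=\cos\{2\pi(y+b_n)/\sigma\}\,(1-|y|/\sigma)_+ .$$

Then $\int m_n=0$ and $\sum_{j\in\mathbb Z}m_n(\sigma j-b_n-\Upsilon)=\cos(2\pi\Upsilon/\sigma)$. Thus, uniformly for bounded $\Upsilon$,

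$$\sqrt n\,E_0\{m_n(Y)\mid U\}=\sigma\phi(z)\cos(2\pi\Upsilon/\sigma)+o(1).$$

The left side is bounded uniformly over all $U$. Indeed, on $\Omega_n$ the inequality $|Y|\le\sigma$ implies $|\Phi(T)-U|\le Cn^{-1/2}$ by (4.5), and this has probability $O(n^{-1/2})$ given $U$ by (4.3). Therefore

$$\sqrt n\,E_0m_n(Y)\to\sigma\phi(z)e^{-2\pi^2v/\sigma^2}>0,$$

which contradicts (4.14). So $B=o(n)$.

*Step 3: necessity of (i).* Keep $p_0$ irrational, so that $\gamma\ne0$. By (4.5) and (4.15), $\Delta=o(n^{-1/2})$ on $\Omega_n$. Lemma 7 and (4.4) give

$$\sqrt n\,e_n=\tfrac16\gamma(1-EV^3)\,E\{(2\zeta^2+1)\phi(\zeta)\}+o(1).$$

The expectation is bounded away from zero, because the laws of $\zeta$ are tight. Hence $EV^3=1$.

*Step 4: necessity of (ii).* Suppose that $V-1\in\lambda\mathbb Z$ almost surely. The maximal span $\lambda_1$ of $V$ is an integer multiple of $\lambda$. Put

$$m(y)=\cos(2\pi y/\lambda)\,(1-|y|/\lambda_1)_+,$$

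so that $\int m=0$. Take $\beta_0=0$, and let $Y^*=\sqrt n(T-T^*)\hat\sigma/\sigma$.

By (4.6), $P_0(Y\le u)=E_0h(\Pi_u)$ with $\Pi_u=P_*(Y^*>u)$, up to a negligible term. Lemma 7(b) applies to $\Pi_u$ uniformly for bounded $u$. Integrating against $-m'(u)$ and using $B=o(n)$ gives

$$E_0m(Y)=E_0\{g(R)m(Y^*)\}+o(n^{-1/2}).\tag{4.16}$$

Here $X_i=\pm1$, $D=0$, $Q=0$ and $\hat a=\hat\sigma=2(1-A^2/n)^{-1/2}$, so $S_1=0$. Put

$$J=\sum X_i(1-V_i),\qquad N_1=n^{-1/2}\sum\{V_i+\tfrac12(V_i^2-1)\},\qquad\nu^2=\operatorname{Var}N_1 .$$

Since $A^*=A-J/\sqrt n$, Lemma 1 gives

$$Y^*-\big(J+AN_1-\tfrac12n^{-1/2}JD^*\big)\prec n^{-1/2}.$$

Outside a negligible event, therefore,

$$|m(Y^*)-m(J+AN_1)|\le Cn^{2\delta-1/2}\mathbf 1\{|J|\le n^\delta\}.$$

The Berry–Esseen theorem gives $P_*(|J|\le n^\delta)\le Cn^{\delta-1/2}$. So $Y^*$ may be replaced by $J+AN_1$ in (4.16).

Given the data, $J$ lies in one coset $\mathcal L\subset\lambda\mathbb Z$ of $\lambda_1\mathbb Z$. For $j\in\mathcal L$ and fixed $s$,

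$$\sqrt n\,E_*[e^{\mathrm isN_1};J=j]=\frac{\lambda_1}{2\pi}\int_{|t|\le\pi\sqrt n/\lambda_1}e^{-\mathrm itj/\sqrt n}\,E_*e^{\mathrm itJ/\sqrt n+\mathrm isN_1}\,dt .$$

We have $1-|\varphi_V(t)|^2\ge\kappa t^2$ for $|t|\le\pi/\lambda_1$. By (4.1), the integrand is therefore bounded by $Ce^{-\kappa_3t^2}$. For bounded $A$, the pair $(J/\sqrt n-A,N_1)$ is conditionally asymptotically normal with variances $1$ and $\nu^2$, and its covariance is $O(n^{-1/2})$. Hence, uniformly for bounded $A$ and $j$,

$$\sqrt n\,E_*[e^{\mathrm isN_1};J=j]=\lambda_1\phi(A)e^{-\nu^2s^2/2}+o(1).\tag{4.17}$$

We also have $\sqrt n\,E_*[1+N_1^2;J=j]\le C$ for all $j$ and all data. To see this, split $N_1$ into two halves. When treating the square of one half, condition on that half and apply the Berry–Esseen theorem to the other half of $J$. It follows that

$$\sqrt n\,E_*\big[|m(j+AN_1)|;J=j\big]\le C(1+A^2)/(1+j^2).\tag{4.18}$$

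Now $\sum_{j\in\mathcal L}m(j+y)=\cos(2\pi y/\lambda)$ for every $y$. This phase does not depend on the data, because $\mathcal L\subset\lambda\mathbb Z$. Apply the continuity theorem to (4.17), and sum over $j$ using (4.18). Uniformly for bounded $A$,

$$\sqrt n\,E_*m(J+AN_1)=\lambda_1\phi(A)\exp(-2\pi^2\nu^2A^2/\lambda^2)+o(1).\tag{4.19}$$

For all $A$, the left side is at most $C(1+A^2)$ in absolute value.

By (4.3) and Lemma 6, $E_0g(R)\to1$. The function $g$ is bounded outside a fixed interval, and $R-A\prec n^{-1/2}$. Hence

$$\lim_{x\to\infty}\limsup_{n\to\infty}E_0[g(R)(1+A^2);|A|>x]=0 .$$

The main term of (4.19) is a positive continuous function of $A$. So (4.16) gives $\liminf\sqrt n\,E_0m(Y)>0$, which contradicts (4.14). This proves (ii). ∎

**Proof of Theorem 3.** Suppose that $\sqrt n\sup_{|\beta|\le1}|e_n|\to0$ along a subsequence. Step 1 above did not use the form of the resampling scheme, so (4.13) holds at $\beta_0=0$ along that subsequence. The central limit theorem gives $F^*(T)=\Phi(A)+o_p(1)$. By (4.6),

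$$\varrho_n=-E_0[A;A<\zeta]+o(1)=E\phi(\zeta)+o(1),$$

which is bounded away from zero. It therefore suffices to show that $P_0(1/4<Y\le3/4)=o(n^{-1/2})$.

Put $t_n=2\sqrt{\log n}$. Hoeffding's inequality gives $P_0(|A|>t_n)=O(n^{-2})$, and $P_*(|T^*|>t_n)=O(n^{-1})$ when $|A|\le t_n$. If $|T^*_{(k)}|>t_n$, then at least $\alpha_0B$ replicates exceed $t_n$ in absolute value. By Markov's inequality, $\max(|A|,|T^*_{(k)}|)\le t_n$ with probability $1-O(n^{-1})$.

Let $|A|\le t_n$, and consider a resample with $|T^*|\le t_n$. If $\bar y^*\in\{0,1\}$, then $T^*=0$. If $1/n\le\min(\bar y^*,1-\bar y^*)\le1/4$, then (3.2) gives $|T^*|\ge\frac12\log n>t_n$, which is excluded. In the remaining case, (3.2) forces $|\bar y^*-1/2|\le Ct_n/\sqrt n$, and Taylor's theorem gives

$$\sqrt n\,T^*=2\sum(y_i^*-y_i)+o(1).$$

Likewise $\sqrt n\,T=\sum(2y_i-1)+o(1)$ and $\hat\sigma/\sigma=1+O(t_n^2/n)$. So $Y$ is within $o(1)$ of an integer with probability $1-O(n^{-1})$, as required. ∎

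## 5. Conclusion

For one contrast in a regular model of fixed dimension, three conditions decide whether the unsmoothed perturbation bootstrap is uniformly second order accurate. They concern only the multipliers and the number of resamples, so the user can enforce them without knowing anything about the lattice structure of the data. With Mammen's two-point multipliers and fixed $B$, the coverage error is $O(n^{-1+\delta})$ for discrete and continuous responses alike.

We have not shown that the factor $n^\delta$ in Theorem 2 can be removed, or that the factor $B^{1/2}$ is sharp for intermediate $B$. Minimal moment conditions, joint confidence regions and growing dimension are also not treated here.

## References

Angst, J. and Poly, G. (2017). A weak Cramér condition and application to Edgeworth expansions. *Electron. J. Probab.* **22**, no. 59.

Bentkus, V. and Götze, F. (1997). Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. *Probab. Theory Related Fields* **109**.

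Bentkus, V., Götze, F. and van Zwet, W. R. (1997). An Edgeworth expansion for symmetric statistics. *Ann. Statist.* **25**.

Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* **6**.

Das, D. and Das, P. (2020). On second order correctness of bootstrap in logistic regression. arXiv:2007.01615.

Das, D. and Lahiri, S. N. (2019). Second order correctness of perturbation bootstrap M-estimator of multiple linear regression parameter. *Bernoulli* **25**.

Davidson, R. and Flachaire, E. (2008). The wild bootstrap, tamed at last. *J. Econometrics* **146**.

Decrouez, G. and Hall, P. (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. *Bernoulli* **19**.

Djogbenou, A. A., MacKinnon, J. G. and Nielsen, M. Ø. (2019). Asymptotic theory and wild bootstrap inference with clustered errors. *J. Econometrics* **212**.

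Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. *Ann. Statist.* **13**.

Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. Verw. Gebiete* **50**.

Hall, P. (1986). On the number of bootstrap simulations required to construct a confidence interval. *Ann. Statist.* **14**.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.

*High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums* (2026). arXiv:2612.33613.

Kline, P. and Santos, A. (2012). Higher order properties of the wild bootstrap under misspecification. *J. Econometrics* **171**.

Lahiri, S. N. (1993). Bootstrapping the studentized sample mean of lattice variables. *J. Multivariate Anal.* **45**.

Lam, H. (2022). A cheap bootstrap method for fast inference. arXiv:2202.00090.

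Liu, R. Y. (1988). Bootstrap procedures under some non-i.i.d. models. *Ann. Statist.* **16**.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.* **21**.

Owen, A. B. (2025). Better bootstrap t confidence intervals for the mean. arXiv:2508.10083.

Paul, M. and Kuchibhotla, A. K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap. *Ann. Statist.* **9**.

Woodroofe, M. and Jhun, M. (1989). Singh's theorem in the lattice case. *Statist. Probab. Lett.* **7**.

Wu, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. *Ann. Statist.* **14**.
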